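# A SINGLE-LOOP STOCHASTIC QUASIGRADIENT ALGORITHM WITH VARIABLE METRIC AND ITS RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex, possibly nonsmooth, stochastic optimization in $\mathbb R^n$ with a metric that is tuned by a second quasigradient method. Uryas'ev's convergence theorem for this scheme needs an inner loop and a condition that makes the accumulated matrix asymptotically negligible, and it gives no rate. We remove both requirements by updating the inverse matrix, with a safeguard that acts $O(n\ln s)$ times in $s$ iterations. Each iteration uses one quasigradient. If the solution set is bounded, and bounds on the quasigradients and on the initial distance are known, the objective error of the current iterate is almost surely $O(s^{-1/2}\ln^3 s)$. With truncation, a bounded moment of order $p>1$ gives the exponent $(p-1)/(2p)$ in place of $1/2$. We also prove a faster average rate for sharp interior minima on compact sets under nondegenerate noise. The scalar and diagonal versions with a constant matrix stepsize are shown to have no polynomial worst-case rate.

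## 1. Introduction

Stochastic quasigradient methods minimize a function using random estimates of its subgradients. Their iterations are cheap, but one scalar stepsize cannot suit both the steep and the flat directions of a function. Uryas'ev [19,20] proposed multiplying the quasigradient by a matrix and adjusting that matrix by another quasigradient method. Theorem 2 of [20] establishes almost sure convergence for nonsmooth convex functions. It assumes bounded quasigradients and a known compact set containing the solutions, outside which the method restarts. Each iteration contains an inner loop, whose moves are quasigradient steps with scalar stepsizes. Condition (14) of [20] requires the move produced by the inherited matrix to be negligible compared with the prescribed length of that loop. No rate is obtained.

The same principle is now called hypergradient descent [1,2]. Its recent theory covers smooth deterministic problems [3,5] and smooth finite sums with large batches or variance reduction [23]. Hu and Simchi-Levi [9] obtain stationarity guarantees, also for nonsmooth nonconvex functions, with a learned matrix that multiplies a moving average of gradients. The general variable metric theorem of [18] assumes smoothness and uniform spectral bounds, and the methods of [4,7] use a metric that only grows. We know of no earlier rate for the current iterate of a hypergradient matrix method on nonsmooth convex stochastic problems.

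This paper proves such a rate for a multiplicative form of the scheme, with no inner loop, restarts or negligibility condition. Convex constraints are allowed. For bounded quasigradients on a compact set, the bound of theorem 1 is minimax optimal up to a factor $n$ and logarithms. Corollary 1 replaces boundedness of the quasigradients by a moment condition. Section 5 shows that the matrix update accelerates the method on a class of sharp problems, and that its off-diagonal entries cannot be dropped. We make no claim about the additive update of [20] without its inner loop. Nor do we improve the worst-case bound for the method with predetermined scalar steps [6].

## 2. Basic idea of the matrix update

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $X$ be closed and convex, possibly $X=\mathbb R^n$. The problem is

$$f(x)\to\min_{x\in X}. \tag{1}$$

Its solution set $X^*$ is assumed nonempty, and its optimal value is $f^*$. We work with a filtration $\{\mathcal F_s\}$ and write $E_s=E(\cdot\mid\mathcal F_s)$. The point $x^s$ is $\mathcal F_s$-measurable. The quasigradient $\xi^s$ observed there is $\mathcal F_{s+1}$-measurable, and in the basic case $E_s\xi^s\in\partial f(x^s)$.

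To motivate the algorithm, take $X=\mathbb R^n$ and

$$x^{s+1}=x^s-H_s\xi^s .$$

Following [20], we judge a matrix $H$ by the value $f(x^s-H\xi^s)$. Over symmetric matrices, a quasigradient of this criterion at $H_s$ is $-S_s/2$, where

$$S_s=\xi^{s+1}(\xi^s)^{\rm T}+\xi^s(\xi^{s+1})^{\rm T}.$$

In [20] the matrix step is additive, and multiplicative variants are mentioned as a possibility. We take the step with respect to the Bregman distance of $-\ln\det H$, a standard distance on positive definite matrices [12]. Minimizing $-\lambda_s\operatorname{tr}(S_sH)+\operatorname{tr}(H_s^{-1}H)-\ln\det H$ gives

$$H_{s+1}^{-1}=H_s^{-1}-\lambda_sS_s. \tag{2}$$

In one dimension this resembles Kesten's rule [11], except that the step may also grow.

The analysis rests on two properties of (2). First, the change of metric alters the squared distance from $x^{s+1}$ to a point $u$ by

$$-2\lambda_s\langle\xi^s,x^{s+1}-u\rangle\,\langle\xi^{s+1},x^{s+1}-u\rangle .$$

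The last factor is the quantity to which the next subgradient inequality is applied. The change of metric therefore only reweights that inequality, and the changes need not be summable.

Second, to first order $\ln\det H_s$ increases by $2\lambda_s\langle\xi^{s+1},x^s-x^{s+1}\rangle$. By convexity, the conditional mean of this quantity is at most $2\lambda_s(f(x^s)-f(x^{s+1}))$. A safeguard that halves $\det H_s$ can thus act only rarely. Log-determinant potentials are familiar from [7].

## 3. Formal description of the algorithm and an auxiliary inequality

Write $M_s=H_s^{-1}$ and $\|x\|_M^2=\langle x,Mx\rangle$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The parameters $\mu_s>0$ and $\lambda_s\ge0$ are specified in theorem 1.

**ALGORITHM 1**

**Step 1** Choose a nonrandom $x^1\in X$ and observe $\xi^1$ there. Put $M_1=n\mu_1I$ and $s=1$.

**Step 2** Compute
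$$x^{s+1}=\arg\min_{x\in X}\Big\{\langle\xi^s,x\rangle+\tfrac12\|x-x^s\|_{M_s}^2\Big\},\qquad d^s=M_s(x^s-x^{s+1}).$$

**Step 3** Observe $\xi^{s+1}$ at $x^{s+1}$.

**Step 4** Put $M=M_s-\lambda_s\big(\xi^{s+1}(d^s)^{\rm T}+d^s(\xi^{s+1})^{\rm T}\big)$.

**Step 5** While $\operatorname{tr}M^{-1}>1/\mu_{s+1}$, replace $M$ by $M+\mu_{s+1}I$.

**Step 6** Put $M_{s+1}=M$, increase $s$ by one and go to step 2.

Each replacement in step 5 is called a *shift*. Let $N_s$ be the number of shifts in iterations $1,\dots,s-1$, and let $r_s=(N_{s+1}-N_s)\mu_{s+1}$.

If $x^s-H_s\xi^s\in X$, then $d^s=\xi^s$ and step 4 is exactly (2). For $X=\mathbb R^n$, an iteration without a shift costs $O(n^2)$ operations, since the update has rank at most two. A shift costs one matrix inversion.

We shall use the following standard form of Hoeffding's inequality [8]. Put $\eta^k=\xi^k-E_k\xi^k$.

**PROPOSITION 1**

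*Let $\|\xi^k\|\le C_k$ a.s. for constants $C_k$, and let the vectors $v^k$ be $\mathcal F_k$-measurable. Fix $j\ge1$ and $t,\ell>0$. With probability at least $1-e^{-\ell}$,*

$$\sum_{k=j+1}^i\langle\eta^k,v^k\rangle\le\frac t2\sum_{k=j+1}^iC_k^2\|v^k\|^2+\frac{\ell}{t}\qquad\text{for all } i>j .$$

*Proof*

Since $|\langle\xi^k,v^k\rangle|\le C_k\|v^k\|$, Hoeffding's lemma gives $E_k\exp(t\langle\eta^k,v^k\rangle)\le\exp(t^2C_k^2\|v^k\|^2/2)$. Hence

$$\exp\sum_{k=j+1}^i\big(t\langle\eta^k,v^k\rangle-t^2C_k^2\|v^k\|^2/2\big)$$

is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. □

## 4. Convergence rate of the algorithm

Let $R>0$ satisfy $R\ge\operatorname{dist}(x^1,X^*)$. As in [10], we monitor the distance travelled:

$$R_s=R+2\max_{k\le s}\|x^k-x^1\| .$$

The theorem allows slowly growing and slightly biased quasigradients. The bounded unbiased case of [20] is $\alpha=0$, $B=1$, $b^s=0$.

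**THEOREM 1**

*Let $C>0$, $B\ge1$ and $0\le\alpha<1/2$. Suppose that, almost surely for all $s$,*

$$\|\xi^s\|\le Cs^\alpha,\qquad E_s\xi^s=g^s+b^s,\qquad g^s\in\partial f(x^s),\qquad\|b^s\|\le BCs^{\alpha-1/2}, \tag{3}$$

*where $g^s$ is $\mathcal F_s$-measurable. Let $\lambda_s$ be $\mathcal F_{s+1}$-measurable and nonincreasing in $s$, and let*

$$\mu_s=\frac CR\,s^{\alpha+1/2},\qquad 0\le\lambda_s\le\frac1{4C(s+1)^\alpha R_{s+1}} . \tag{4}$$

*For $0<\delta<1$ put $L_s=B^2\ln(8s/\delta)$. Then algorithm 1 is well defined and, with probability at least $1-\delta$, simultaneously for all $s\ge1$,*

$$N_s+1\le5nL_s, \tag{5}$$

$$f(x^s)-f^*\le nL_s\Big(26\frac{R_s^2}{R^2}+4400L_s^2\Big)CR\,s^{\alpha-1/2}. \tag{6}$$

*If $X^*$ is bounded, then almost surely $\{x^s\}$ is bounded, $\operatorname{dist}(x^s,X^*)\to0$, and*

$$f(x^s)-f^*=O(s^{\alpha-1/2}\ln^3s). \tag{7}$$

The algorithm does not use $B$ or $\delta$. If $\alpha=0$ and $X$ is compact, every constant $0\le\lambda\le[4C(R+2\operatorname{diam}X)]^{-1}$ satisfies (4). The exponent $1/2$ in (6) cannot then be improved, because the minimax error is of order $CR/\sqrt s$ already for $n=1$ [14].

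*Proof*

Replace $x,f,\xi,M,\lambda$ by $x/R$, $f/(CR)$, $\xi/C$, $RM/C$, $CR\lambda$. This reduces the theorem to $C=R=1$. Let $x^*$ be the solution nearest to $x^1$, and denote

$$f_s=f(x^s),\qquad \Delta_s=x^s-x^{s+1},\qquad C_s=s^\alpha,\qquad\varepsilon_s=s^{\alpha-1/2}=\frac{C_s^2}{\mu_s}=\frac{\mu_s}s .$$

The sequence $\varepsilon_s$ decreases, and

$$\|g^s\|\le2BC_s,\qquad f_1-f^*\le2B,\qquad \lambda_sC_{s+1}\le\tfrac14,\qquad L_s\ge2B^2 .$$

We also use the linearization errors

$$e_s=f_s-f_{s+1}-\langle g^{s+1},\Delta_s\rangle\ge0 .$$

The optimality condition in step 2 is

$$\langle d^s,x^{s+1}-u\rangle\ge\langle\xi^s,x^{s+1}-u\rangle\qquad\text{for all }u\in X. \tag{8}$$

**LEMMA 1**

*The algorithm is well defined, $\mu_sI\preceq M_s\preceq ns^2I$, and $\|\Delta_s\|\le s^{-1/2}$. The matrix formed in step 4 equals $M_s^{1/2}(I-Z_s)M_s^{1/2}$, where $Z_s$ is symmetric and*

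$$\|Z_s\|_F\le\frac1{2\sqrt s},\qquad\operatorname{tr}Z_s=2\lambda_s\langle\xi^{s+1},\Delta_s\rangle . \tag{9}$$

*Proof*

Assume $M_s\succ0$, $\operatorname{tr}H_s\le1/\mu_s$ and $\|M_s\|\le ns^2$, as is true for $s=1$. Then $M_s\succeq\mu_sI$. Taking $u=x^s$ in (8) gives $\|\Delta_s\|_{M_s}^2\le\langle\xi^s,\Delta_s\rangle$. Therefore

$$\|d^s\|_{H_s}=\|\Delta_s\|_{M_s}\le\|\xi^s\|_{H_s}\le\sqrt{\varepsilon_s},\qquad\|\Delta_s\|\le\sqrt{\varepsilon_s/\mu_s}=s^{-1/2}.$$

With $y=H_s^{1/2}\xi^{s+1}$ and $z=H_s^{1/2}d^s$ we have $Z_s=\lambda_s(yz^{\rm T}+zy^{\rm T})$. Since

$$\lambda_s\|y\|\|z\|\le\lambda_sC_{s+1}C_s/\mu_s\le1/(4\sqrt s),$$

(9) follows, and step 4 produces a positive definite matrix. After $n$ shifts this matrix would exceed $n\mu_{s+1}I$. Thus step 5 stops after at most $n$ shifts, with $\operatorname{tr}H_{s+1}\le1/\mu_{s+1}$.

Finally, $\|d^s\|\le\|M_s\|^{1/2}\sqrt{\varepsilon_s}\le\sqrt n\,s$ and $\mu_{s+1}\le s+1$, so

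$$\|M_{s+1}\|\le ns^2+\tfrac12\sqrt n\,s+n(s+1)\le n(s+1)^2 .$$

This completes the induction. □

**LEMMA 2**

*With probability at least $1-\delta/2$, for all $s$,*

$$N_s\ln2+2\sum_{k<s}\lambda_ke_k\le3nL_s . \tag{10}$$

*In particular, (5) holds on this event.*

*Proof*

For $|z|\le1/2$ we have $\ln(1-z)\ge-z-z^2$. By (9), step 4 of iteration $k$ therefore decreases $\ln\det M$ by at most $\operatorname{tr}Z_k+1/(4k)$. A shift multiplies $\det M$ by

$$\det(I+\mu_{k+1}M^{-1})\ge1+\mu_{k+1}\operatorname{tr}M^{-1}>2 .$$

Lemma 1 gives $\ln\det M_s-\ln\det M_1\le2n\ln s$. Consequently,

$$N_s\ln2\le2n\ln s+\sum_{k<s}\Big(2\lambda_k\langle\xi^{k+1},\Delta_k\rangle+\frac1{4k}\Big).$$

Substitute

$$\langle\xi^{k+1},\Delta_k\rangle=f_k-f_{k+1}-e_k+\langle b^{k+1},\Delta_k\rangle+\langle\eta^{k+1},\Delta_k\rangle .$$

Since $\lambda_k$ is nonincreasing and $f_k\ge f^*$, summation by parts gives

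$$2\sum_{k<s}\lambda_k(f_k-f_{k+1})\le2\lambda_1(f_1-f^*)\le B .$$

The bias term satisfies $2\lambda_k\langle b^{k+1},\Delta_k\rangle\le B/(2k)$.

For the noise term, apply proposition 1 with $j=1$, $v^{k+1}=2\lambda_k\Delta_k$, $t=1$ and $\ell=\ln(2/\delta)$. With probability at least $1-\delta/2$, for all $s$,

$$\sum_{k<s}2\lambda_k\langle\eta^{k+1},\Delta_k\rangle\le\sum_{k<s}\frac1{8k}+\ln\frac2\delta .$$

As $\sum_{k<s}1/k\le1+\ln s$, the left side of (10) is at most

$$B\big(2n\ln s+2+\ln(2s/\delta)\big)\le3nL_s .$$

Inequality (5) follows from $3/\ln2<4.5$ and $nL_s\ge2$. □

We next compare the iterates with a point $u$, which is either $x^*$ (and then we put $j=1$) or an iterate $x^j$. For $k\ge j$ define

$$a_k=\langle\xi^k,x^k-u\rangle,\qquad U_k=\|x^k-u\|_{M_k}^2-2a_k,\qquad w_{k+1}=1+\lambda_ka_k .$$

**LEMMA 3**

*For $k\ge j$, the weight $w_{k+1}$ is $\mathcal F_{k+1}$-measurable and lies in $[3/4,5/4]$. Moreover,*

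$$U_{k+1}\le U_k-2w_{k+1}a_{k+1}+2\|\xi^k\|_{H_k}^2+r_k\|x^{k+1}-u\|^2, \tag{11}$$

$$U_k\ge\tfrac12\mu_k\|x^k-u\|^2-2\varepsilon_k . \tag{12}$$

*Proof*

Measurability follows from the definitions. Since $\|x^k-u\|\le R_k$, condition (4) gives $\lambda_k|a_k|\le1/4$ and $\lambda_k|a_{k+1}|\le1/4$. Put $q=1+\lambda_ka_{k+1}\in[3/4,5/4]$. Expanding the square,

$$\|x^{k+1}-u\|_{M_k}^2=\|x^k-u\|_{M_k}^2-2\langle d^k,x^{k+1}-u\rangle-\|\Delta_k\|_{M_k}^2 .$$

Steps 4 and 5 then give

$$\|x^{k+1}-u\|_{M_{k+1}}^2=\|x^k-u\|_{M_k}^2-2q\langle d^k,x^{k+1}-u\rangle-\|\Delta_k\|_{M_k}^2+r_k\|x^{k+1}-u\|^2 .$$

By (8), the two middle terms on the right sum to at most

$$-2qa_k+2q\langle\xi^k,\Delta_k\rangle-\|\Delta_k\|_{M_k}^2\le-2a_k-2\lambda_ka_ka_{k+1}+q^2\|\xi^k\|_{H_k}^2 .$$

Subtracting $2a_{k+1}$ and using $q^2\le2$ proves (11).

For (12), put $\rho=\|x^k-u\|$. Then $U_k\ge\mu_k\rho^2-2C_k\rho$ and $2C_k\rho\le\mu_k\rho^2/2+2\varepsilon_k$. □

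For each $m\ge2$, apply proposition 1 with $v^k=-2w_k(x^k-u)$ and $\ell=3L_m$ in the following $m$ cases:

(a) $u=x^*$, $j=1$, $t=1/\mu_m$;

(b) $u=x^j$, $1\le j<m$, $t=1/(50\varepsilon_j(m-j))$.

The total probability of failure is at most $\sum_m m(\delta/(8m))^3\le\delta/2$. Let $\Omega_\delta$ be the event on which all these inequalities and (10) hold. Then $P(\Omega_\delta)\ge1-\delta$, and we now argue pathwise on $\Omega_\delta$.

By convexity,

$$a_k\ge f_k-f(u)-B\varepsilon_k\|x^k-u\|+\langle\eta^k,x^k-u\rangle .$$

Consider one of the cases (a), (b) in which $f_k\ge f(u)$ for $j<k\le m$, and put $D=\max_{j\le k\le m}\|x^k-u\|$. Sum (11), and use (12), $3/4\le w_k\le5/4$ and $\|\xi^k\|_{H_k}^2\le\varepsilon_k$. For $j<i\le m$ this yields

$$\begin{aligned}
\tfrac12\mu_i\|x^i-u\|^2+\tfrac32\sum_{k=j+1}^i\big(f_k-f(u)\big)\le{}&U_j+2\varepsilon_j+\big(2+\tfrac52BD\big)\sum_{k=j}^{m-1}\varepsilon_k\\
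&+D^2\Big(\sum_{k=j}^{m-1}r_k+\tfrac{25}8\,t(m-j)C_m^2\Big)+\frac{3L_m}t .
\end{aligned} \tag{13}$$

**LEMMA 4**

*On $\Omega_\delta$, for all $s$,*

$$\frac1s\sum_{k=1}^s(f_k-f^*)\le13nL_sR_s^2\varepsilon_s . \tag{14}$$

*Proof*

For $s=1$ this follows from $f_1-f^*\le2B$. For $s\ge2$ use (13) in case (a), with $i=m=s$. Here

$$U_1\le n+2,\qquad D\le R_s,\qquad\sum_{k<s}\varepsilon_k\le2\mu_s,\qquad\sum_{k<s}r_k\le5nL_s\mu_s,\qquad tsC_s^2=\mu_s .$$

Add $\frac32(f_1-f^*)\le3B$. Since $R_s,\mu_s\ge1$ and $L_s\ge2B\ge2$, we get

$$\tfrac32\sum_{k=1}^s(f_k-f^*)\le R_s^2\mu_s\,(n+20B+5nL_s+3L_s)\le19nL_sR_s^2\mu_s .$$

Division by $3s/2$ gives (14). □

To pass from the average to the current iterate, we show that $f$ cannot rise much. The use of earlier iterates as comparison points comes from the analysis of scalar steps [6,17]. Here it is applied between consecutive shifts.

**LEMMA 5**

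*On $\Omega_\delta$, if $l\le m\le2l$, then*

$$f_m-f_l\le3100\,nL_m^3\varepsilon_l . \tag{15}$$

*Proof*

Suppose first that $r_k=0$ for $l\le k<m$. Let $j\in[l,m)$ be such that $f_k\ge f_j$ for $j<k\le m$, and put $T=m-j\le j$. We use (13) in case (b), where $U_j=0$.

Since $C_m^2\le2C_j^2=2\mu_j\varepsilon_j$, we have $\frac{25}8tTC_m^2\le\mu_j/8$. Since $T\varepsilon_j/\mu_j=T/j\le1$, we also have

$$\tfrac52BDT\varepsilon_j\le\tfrac18\mu_jD^2+\tfrac{25}2B^2T\varepsilon_j .$$

Finally, $3L_m/t=150L_mT\varepsilon_j$. Thus, with $A=159L_mT\varepsilon_j$,

$$\tfrac12\mu_j\|x^i-x^j\|^2+\tfrac32\sum_{k=j+1}^i(f_k-f_j)\le\tfrac14\mu_jD^2+A,\qquad j<i\le m .$$

Choosing $i$ with $\|x^i-x^j\|=D$ shows that $\mu_jD^2/4\le A$. Choosing $i=m$ then gives

$$\sum_{k=j+1}^m(f_k-f_j)\le212L_m\varepsilon_l\,(m-j). \tag{16}$$

For a level $y\ge f_l$, let $j(y)$ be the largest $j\in[l,m]$ with $f_j\le y$, and let $T(y)=m-j(y)$. Put $\theta=424L_m\varepsilon_l$. If $T(y)>0$, then (16) applies to $j=j(y)$. The last $T(y+\theta)$ values $f_k$ exceed $y+\theta$, so

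$$\theta\,T(y+\theta)\le\sum_{k=j(y)+1}^m(f_k-y)\le\tfrac12\theta\,T(y).$$

Hence $T(y+\theta)\le T(y)/2$, and this also holds when $T(y)=0$. Since $T(f_l)\le m/2$, the integer $T(f_l+\theta\lfloor\log_2m\rfloor)$ is zero. In the absence of shifts, therefore,

$$f_m-f_l\le\theta\log_2m\le612L_m^2\varepsilon_l . \tag{17}$$

In general, at most $N_m$ iterations $k\in[l,m)$ contain a shift. For each of them,

$$f_{k+1}-f_k\le\|g^{k+1}\|\|\Delta_k\|\le3B\varepsilon_k\le L_m^2\varepsilon_l .$$

These iterations separate $[l,m]$ into at most $N_m+1$ intervals, and on each interval the increase of $f$ is bounded by the right side of (17). By (5), the total increase is at most $5nL_m\cdot613L_m^2\varepsilon_l$. □

By (14), some $l\in[s/2,s]$ satisfies $f_l-f^*\le26nL_sR_s^2\varepsilon_s$. Lemma 5 and the inequality $\varepsilon_l\le\sqrt2\,\varepsilon_s$ now give (6).

Applying lemma 5 on successive dyadic intervals, we also find that on $\Omega_\delta$

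$$\sup_sf_s\le f_1+3100\,n\sum_{i\ge0}L_{2^{i+1}}^3\varepsilon_{2^i}<\infty .$$

If $X^*$ is bounded, then all level sets of $f$ in $X$ are bounded [16, corollary 8.7.1]. Thus $\sup_sR_s<\infty$, and (7) follows from (6). By continuity of $f$, all accumulation points of $\{x^s\}$ lie in $X^*$. These conclusions hold on $\bigcup_{i\ge2}\Omega_{1/i}$, which has probability one. The theorem is proved. □

Unbounded quasigradients can be handled by truncation, a standard device (see [13]).

**COROLLARY 1**

*Let $X^*$ be bounded. Suppose that the observed vectors $\zeta^s$ satisfy $E_s\zeta^s\in\partial f(x^s)$ and $E_s\|\zeta^s\|^p\le\sigma^p$, where $p>1$ and $\sigma$ need not be known. Choose any $C>0$, put $\alpha=1/(2p)$, and run algorithm 1 with parameters as in theorem 1 and*

$$\xi^s=\zeta^s\,\mathbf 1\{\|\zeta^s\|\le Cs^\alpha\}.$$

*Then almost surely $\operatorname{dist}(x^s,X^*)\to0$ and $f(x^s)-f^*=O(s^{-(p-1)/(2p)}\ln^3s)$.*

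*Proof*

The norm of the bias is at most $\sigma^p(Cs^\alpha)^{1-p}=(\sigma/C)^pCs^{\alpha-1/2}$. So (3) holds with $B=\max\{1,(\sigma/C)^p\}$. □

If the quasigradients are bounded by an unknown constant, any $p>1$ may be used. For $p=2$ the exponent is $1/4$. This equals the optimal almost sure last-iterate exponent of the untruncated method with predictable scalar steps [15].

## 5. Effect of the variable metric

Theorem 1 admits $\lambda_s=0$, so it does not by itself show that the matrix update helps. The next result does. Restart schemes tuned to a sharp minimum can be faster still [22], but here the algorithm is given no information about sharpness.

**THEOREM 2**

*Let the conditions of theorem 1 hold with $X$ compact, $\alpha=0$, $b^s=0$ and a constant $\lambda_s=\lambda$. Suppose that for some $x^*\in\operatorname{int}X\cap X^*$ and some $\gamma,c,\varrho>0$:*

*(i) $f(x)-f^*\ge\gamma\|x-x^*\|$ for all $x\in X$;*

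*(ii) for every $s$, the conditional law of $\xi^s$ given $\mathcal F_s$ almost surely dominates $c$ times Lebesgue measure on the ball $\{\|z\|\le\varrho\}$.*

*If $\lambda>0$, then*

$$E\,\frac1s\sum_{k=1}^s\big(f(x^k)-f^*\big)=O\Big(\frac{\ln s}s\Big).$$

*If $\lambda=0$, the same quantity is at least a positive multiple of $s^{-1/2}$ for large $s$. The constants depend on the problem and on the parameters.*

Condition (ii) holds, for example, for additive noise that is uniform on a sufficiently large ball.

*Proof*

We keep the normalization and notation of section 4, with $B=1$. Let $\Gamma$ be a Lipschitz constant of $f$ on $X$, and put $h_k=\|H_k\|\le k^{-1/2}$.

Let $\lambda>0$. Take expectations in (11) with $u=x^*$, sum, and use (12):

$$\tfrac32E\sum_{k<s}(f_{k+1}-f^*)\le n+4+2E\sum_{k<s}h_k+E\sum_{k\ge1}r_k\|x^{k+1}-x^*\|^2 .$$

On $\Omega_\delta$, by (5), (6) and (i), the terms of the last series with $2^{i-1}\le k<2^i$ sum to $O(L_{2^i}^7\,2^{-i/2})$. The series is therefore $O(\ln^7(8/\delta))$ with probability at least $1-\delta$, uniformly in $\delta$. Hence its mean is finite.

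Define the event $G_k=\{\gamma\|x^{k+1}-x^*\|\le2h_k\}\in\mathcal F_{k+1}$. Outside $G_k$ we have $2h_k\le f_{k+1}-f^*$, so

$$\tfrac12E\sum_{k<s}(f_{k+1}-f^*)\le O(1)+2\sum_{k<s}E\,h_k\mathbf 1_{G_k}. \tag{18}$$

We bound the last sum by showing that, on $G_k$, a shift or a linearization error of order $h_k$ soon follows with fixed positive probability. Put $\tau=\varrho/4$, fix an integer $J$ with $\gamma J\tau\ge3+2\Gamma/\gamma$, and put

$$m=J+1,\qquad\kappa=\min\{\varrho/2,\ 1/(8\Gamma mJ^2)\}.$$

Let $v$ be an $\mathcal F_{k+1}$-measurable unit vector with $H_kv=h_kv$, and let $y_i=x^{k+1}+i\tau h_kv$ for $|i|\le J$. We work on $G_k$, with $k$ larger than a nonrandom constant. All points considered below are then within $O(k^{-1/2})$ of $x^*$. They lie in $X$, and the constraint in step 2 is inactive.

We have $f(y_0)\le f^*+2\Gamma h_k/\gamma$ and $f(y_{\pm J})\ge f^*+(\gamma J\tau-2)h_k$. Therefore

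$$2h_k\le f(y_J)+f(y_{-J})-2f(y_0)=\sum_{|i|<J}(J-|i|)\big(f(y_{i+1})-2f(y_i)+f(y_{i-1})\big).$$

The weights sum to $J^2$. Take the first index $i$ whose second difference is at least $2h_k/J^2$, and define

$$z_1=\dots=z_J=-(i-1)\tau v/J,\qquad z_m=-2\tau v .$$

These vectors are $\mathcal F_{k+1}$-measurable and have norm at most $\varrho/2$. The steps $-H_kz_l$ lead from $y_0$ to $y_{i-1}$ in $J$ moves, and then to $y_{i+1}$. By (ii), given $\mathcal F_{k+1}$, the event

$$\|\xi^{k+l}-z_l\|\le\kappa,\qquad l=1,\dots,m, \tag{19}$$

has probability at least a constant $\pi_0>0$.

Suppose that (19) holds and $N_{k+m}=N_k$. By (9),

$$\big(1+\tfrac1{2\sqrt k}\big)^{-m}H_k\preceq H_{k+l}\preceq\big(1-\tfrac1{2\sqrt k}\big)^{-m}H_k,\qquad 1\le l\le m .$$

For large $k$ this gives $\|H_{k+l}-H_k\|\le\kappa h_k$, so each actual step differs from $-H_kz_l$ by at most $2\kappa h_k$. Thus $x^{k+m}$ and $x^{k+m+1}$ are within $2m\kappa h_k$ of $y_{i-1}$ and $y_{i+1}$, respectively. The subgradient inequality for $g^{k+m+1}$, evaluated at their midpoint, gives

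$$e_{k+m}\ge f_{k+m}+f_{k+m+1}-2f\Big(\frac{x^{k+m}+x^{k+m+1}}2\Big)\ge\frac{2h_k}{J^2}-8\Gamma m\kappa h_k\ge\frac{h_k}{J^2}.$$

If instead a shift occurs, then $N_{k+m}-N_k\ge1\ge h_k/J^2$. Combining the two cases,

$$E\,h_k\mathbf 1_{G_k}\le J^2\pi_0^{-1}\,E\,(e_{k+m}+N_{k+m}-N_k).$$

Since (10) holds with probability at least $1-\delta/2$ for every $\delta$, both $EN_s$ and $E\sum_{k<s}e_k$ are $O(\ln s)$. The right side of (18) is therefore $O(\ln s)$, which proves the first assertion.

If $\lambda=0$, then $M_k$ is a multiple of $I$, and step 5 gives $\|M_k\|\le(n+1)\sqrt k$. By (ii), $\|\xi^k\|\ge\varrho/2$ with probability bounded away from zero. On that event, for large $k$, either $x^k$ lies outside a fixed neighbourhood of $x^*$, or the constraint is inactive and $\|\Delta_k\|\ge\varrho/(2(n+1)\sqrt k)$. By (i), $E(f_k+f_{k+1}-2f^*)$ is then at least a positive multiple of $k^{-1/2}$. Summation completes the proof. □

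Tuning a stepsize by a one-step criterion is known to favour steps that are too short [21]. Theorem 1 shows that the full matrix retains a polynomial rate despite this. Its scalar and diagonal restrictions do not, even without noise.

**PROPOSITION 2**

*Let $X$ be the unit disc in $\mathbb R^2$, $C=R=1$, $\alpha=0$, $\mu_k=\sqrt k$ and $\lambda_k=\lambda\in(0,1/20]$, so that (4) holds. In step 4, replace the matrix $S$ that multiplies $\lambda$ by its diagonal part, or by $\frac12(\operatorname{tr}S)I$. For every $s$ there are a convex piecewise linear function $f$, with subgradients of norm at most 1, and a starting point for which the run with exact subgradients satisfies*

$$\min_{k\le s}f(x^k)-f^*\ge\frac{\lambda}{100(1+\ln s)} .$$

*Proof*

Put $v_\pm=(1,\pm1)^{\rm T}/\sqrt2$, $\beta=3\lambda/(64(1+\ln s))$, and

$$f(x)=\tfrac12|\langle v_-,x\rangle|+\beta|\langle v_+,x\rangle| .$$

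Then $f^*=0$. Let $m_1=2$, and let $m_{k+1}I$ be the result of applying step 5 to $(m_k+\lambda(\frac14-\beta^2))I$. The sequence $m_k$ increases strictly, and $m_k\ge3\lambda k/16$. Define

$$y_k=\frac12\sum_{j\ge k}\frac{(-1)^{j-1}}{m_j},\qquad z_k=\frac12-\beta\sum_{j<k}\frac1{m_j}.$$

The number $y_k$ has sign $(-1)^{k-1}$, and $|y_k|\le1/4$. By the choice of $\beta$, $1/4\le z_k\le1/2$ for $k\le s$. For these $k$ the points $y_kv_-+z_kv_+$ lie inside $X$, and the gradient there is $\frac12(-1)^{k-1}v_-+\beta v_+$.

Two consecutive gradients give

$$S=-\tfrac12v_-v_-^{\rm T}+2\beta^2v_+v_+^{\rm T}.$$

Both its diagonal part and $\frac12(\operatorname{tr}S)I$ equal $-(\frac14-\beta^2)I$. By induction, either restricted algorithm started at $y_1v_-+z_1v_+$ has $M_k=m_kI$ and $x^k=y_kv_-+z_kv_+$ for $k\le s$. Hence $f(x^k)\ge\beta/4$, which implies the stated bound. □

## References

[1] L.B. Almeida, T. Langlois, J.D. Amaral and A. Plakhov, Parameter adaptation in stochastic optimization, in: *On-Line Learning in Neural Networks*, ed. D. Saad (Cambridge University Press, 1998).

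[2] A.G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt and F. Wood, Online learning rate adaptation with hypergradient descent, in: *Proc. ICLR* (2018).

[3] Y.-C. Chu, W. Gao, Y. Ye and M. Udell, Provable and practical online learning rate adaptation with hypergradient descent, arXiv:2502.11229 (2025).

[4] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12(2011)2121–2159.

[5] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, Gradient methods with online scaling, arXiv:2411.01803 (2024).

[6] N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, in: *Proc. COLT* (2019).

[7] E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69(2007)169–192.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58(1963)13–30.

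[9] H. Hu and D. Simchi-Levi, Optimizing the preconditioner: a black-box online-to-nonconvex conversion with static regret minimization oracles, arXiv:2607.17607 (2026).

[10] M. Ivgi, O. Hinder and Y. Carmon, DoG is SGD's best friend: a parameter-free dynamic step size schedule, in: *Proc. ICML* (2023).

[11] H. Kesten, Accelerated stochastic approximation, Ann. Math. Statist. 29(1958)41–59.

[12] B. Kulis, M.A. Sustik and I.S. Dhillon, Low-rank kernel learning with Bregman matrix divergences, J. Mach. Learn. Res. 10(2009)341–376.

[13] A.V. Nazin, A.S. Nemirovsky, A.B. Tsybakov and A.B. Juditsky, Algorithms of robust stochastic optimization based on mirror descent method, Autom. Remote Control 80(2019)1607–1627.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[15] W. Ou, A. Paudice and X. Wang, Nearly tight almost sure convergence rates for the last iterate of SGD, arXiv:2611.24151 (2026).

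[16] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[17] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in: *Proc. ICML* (2013).

[18] P. Sunehag, J. Trumpf, S.V.N. Vishwanathan and N.N. Schraudolph, Variable metric stochastic approximation theory, arXiv:0908.3529 (2009).

[19] S.P. Uryas'ev, New variable-metric algorithms for nondifferentiable optimization problems, J. Optim. Theory Appl. 71(1991)359–388.

[20] S.P. Uryas'ev, A stochastic quasigradient algorithm with variable metric, Ann. Oper. Res. 39(1992)251–267.

[21] Y. Wu, M. Ren, R. Liao and R. Grosse, Understanding short-horizon bias in stochastic meta-optimization, in: *Proc. ICLR* (2018).

[22] T. Yang and Q. Lin, RSG: beating subgradient method without smoothness and strong convexity, J. Mach. Learn. Res. 19(2018), paper 6.

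[23] W. Zhang, W. Gao, Y. Ye and M. Udell, Stochastic gradient methods with online scaling, arXiv:2609.11751 (2026).
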